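# Anchored Ensembles for Gradual Domain Adaptation under Bounded Memory: The Optimal Exponent of Error Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that follows a drifting distribution without labels must rely on its own earlier predictions. Kumar, Ma and Liang (2020) showed that gradual self-training can amplify its initial error exponentially in the number of domains, and left open whether other algorithms can avoid this. We determine the answer as a function of the learner's memory, in the worst case over hypothesis classes of a given size.

Consider $N$ Lipschitz hypotheses and $T$ separable domains, with points moving by at most $\rho$ margins per step. The learner starts with error $\alpha$ and carries $s$ bits between domains. For $s\ge\log_2N$, with $s$ and $\rho T$ below a fixed power of $N$, the minimax final error is, up to constant factors,
$$\min\Big\{1,\ \alpha\exp\big(\Theta(\rho T\log N/s)\big)\Big\}.$$
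The upper bound is attained by PANEL (Proximally ANchored Ensemble Labeling), which stores a few hypotheses and no data. The lower bound holds for decision stumps, against randomized learners with unlimited computation and exact knowledge of each unlabeled distribution. Exponential growth is therefore unavoidable with a constant number of stored models, and keeping the error within a constant factor takes $\Theta(\rho T\log N)$ bits.

## 1 Introduction

Deployed classifiers see their inputs change as sensors age and populations shift, and new labels are often unavailable. Gradual domain adaptation (GDA) tries to carry a source classifier through a sequence of unlabeled domains, each close to the one before. Practical methods pass a small state from domain to domain, such as the current model and an averaged teacher (Q. Wang et al., 2022). Over long streams, the accuracy of such methods has been observed to collapse (Press et al., 2023).

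The basic distribution-free analysis is due to Kumar et al. (2020). They assume that every domain has a good large-margin classifier and that points move by less than the margin in each step. They prove that gradual self-training has error at most $e^{O(T)}(\alpha_0+\tilde O(n^{-1/2}))$, where $\alpha_0$ is the source loss and $n$ the sample size per domain. They show that the exponential factor is attained, and they consider it unlikely that another algorithm avoids it. Later bounds either add the total distance travelled, and so become vacuous once points have moved by about one margin (H. Wang et al., 2022; He et al., 2024), or need more structure in the distributions (Saberi et al., 2024).

These results do not identify the cause of the growth. Self-training uses one particular update rule, and it also discards everything except one model. Its exponential lower bound says nothing about learners that use their storage differently. We ask:

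> *How fast must the error grow when only $s$ bits pass from one domain to the next?*

We give matching bounds on the exponent.

- **A lower bound for every bounded-memory learner.** For a class of $N$ decision stumps, every $s$-bit learner can be forced to amplify its error by $\exp(\Omega(\rho T\log N/s))$ (Theorem 4.6). The domains are fixed in advance, and accuracy is required only on the last one. This is our main result.

- **A replay-free algorithm with the same exponent.** PANEL stores $k$ hypotheses and amplifies the error by at most $e^{16\rho T/k}$ (Theorem 4.5). The guarantee covers finite samples and non-separable domains, and holds at all times simultaneously.

Thus a learner that keeps its error within a constant factor needs as much storage as one model for each margin's worth of drift, and that amount suffices.

## 2 Problem Formulation

### 2.1 Gradual Domain Adaptation with Bounded Memory

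Let $(\mathcal X,d)$ be a metric space and $\mathcal H$ a class of $N\ge2$ score functions $h:\mathcal X\to\mathbb R$. Write $\bar h=\operatorname{sign}h$, with $\operatorname{sign}0=1$. The domains $P_0,\dots,P_T$ are distributions on $\mathcal X\times\{\pm1\}$. For a classifier $\hat y$ and a score $h$, define the error and the margin error
$$\operatorname{err}_t(\hat y)=P_t\big(\hat y(X)\ne Y\big),\qquad \operatorname{mar}_t(h)=P_t\big(Yh(X)<1\big).$$

An **$s$-bit learner** receives a source model $h_0\in\mathcal H$ and writes a state in $\{0,1\}^s$. At each time $t\ge1$, it reads its state and $n$ fresh unlabeled samples from $P_t$. It then outputs an arbitrary classifier $\hat y_t$ and writes a new state.

Workspace within a domain is unlimited. The learner knows $t$ and may consult an unlimited read-only random seed. All its maps are measurable. A learner with **exact marginals** receives the law of $X$ under $P_t$ at each time $t\ge0$, and can therefore simulate any sample size.

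### 2.2 Member-Level vs. Ensemble-Level Anchors

Self-training picks one large-margin classifier close to its predecessor $G$. Suppose many large-margin classifiers differ from $G$ on pairwise disjoint sets of mass $\epsilon$, and one of them is the truth. Picking any of the others doubles the error from $\epsilon$ to $2\epsilon$.

Now average $k$ distinct wrong candidates. The squared loss of $G$ is $4\epsilon$, and that of the average is $4\epsilon(1+1/k)$. This gain requires the members to make different mistakes. Anchoring each member separately does not enforce that, so we anchor their average.

## 3 The PANEL Algorithm

For a tuple $\mathbf h=(h_1,\dots,h_k)\in\mathcal H^k$, define its vote and the fraction of members that lack margin:
$$F_{\mathbf h}(x)=\frac1k\sum_j\bar h_j(x),\qquad b_{\mathbf h}(x)=\frac1k\sum_j\mathbf 1\{|h_j(x)|<1\}.$$
Let $\hat{\mathbb E}$ be the average over the current sample, and put $\|f\|_n^2=\hat{\mathbb E}f^2$. Given the previous vote $G$, the objective is
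$$\Gamma(\mathbf h)=\|F_{\mathbf h}-G\|_n^2+12\,\hat{\mathbb E}b_{\mathbf h}+\frac2{k^2}\sum_j\|\bar h_j-G\|_n^2.\tag{1}$$
Throughout, $D=\lceil1/\rho\rceil$, where $\rho\in(0,1)$ bounds the movement in one step.

> **Algorithm 1: PANEL**
>
> 1. Set $\mathbf h=(h_0,\dots,h_0)$.
> 2. For $t=1,\dots,T$:
>    - If $D-1$ divides $t$, set $G=F_{\mathbf h}$ and hold it fixed. While replacing one member of $\mathbf h$ by an element of $\mathcal H$ lowers $\Gamma$ by more than $1/(kn)$, make such a replacement.
>    - Output $\hat y_t=\operatorname{sign}F_{\mathbf h}$ and keep only $\mathbf h$.

**The anchor.** The first term of (1) keeps the vote near its predecessor. The second restores the margin, so that the vote survives the next shifts. The third is a weak penalty on individual members, which offsets the effect of using only $k$ of them.

**Cost.** The state has $k\lceil\log_2N\rceil$ bits. Since $0\le\Gamma\le24$, an update makes at most $24kn$ replacements. Since $\bar h_j^2=1$, finding the best replacement for one member is a weighted classification problem over $\mathcal H$ with a margin penalty.

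## 4 Theoretical Analysis

We state the assumptions, the upper bound and the lower bound in turn. Appendix E contains the proofs.

### 4.1 Assumptions

**Assumption 4.1 (Lipschitz scores).** Every $h\in\mathcal H$ is $1$-Lipschitz.

**Assumption 4.2 (Gradual shift).** There are random variables $X_0,\dots,X_T,Y$ with $(X_t,Y)\sim P_t$ and $d(X_{t-1},X_t)\le\rho<1$ almost surely.

**Assumption 4.3 (Separation).** We have $\operatorname{mar}_0(h_0)\le\alpha_0$, and $\min_{h\in\mathcal H}\operatorname{mar}_t(h)\le\alpha_*$ for every $t$.

Assumption 4.2 is the coupling form of the conditions of Kumar et al. (2020): no label shift, and class-conditional $\infty$-Wasserstein shifts of at most $\rho$. The product $\rho T$ is the path length measured in margins. Appendix D shows how their linear model fits these assumptions.

### 4.2 Error Growth of PANEL

**Lemma 4.4 (Anchor inequality).** After an update, the tuple $\mathbf h$ satisfies, for every $h\in\mathcal H$,
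$$\|F_{\mathbf h}-\bar h\|_n^2+\|F_{\mathbf h}-G\|_n^2+12\,\hat{\mathbb E}b_{\mathbf h}\le\Big(1+\frac4k\Big)\|G-\bar h\|_n^2+12\,\hat{\mathbb E}\mathbf 1\{|h|<1\}+\frac1n.$$

**Theorem 4.5 (Upper bound).** Under Assumptions 4.1–4.3, with probability at least $1-\delta$, PANEL satisfies for all $t\le T$
$$\operatorname{err}_t(\hat y_t)\le e^{16\rho t/k}\Big[12\alpha_0+2\rho t\,(72\alpha_*+\varepsilon_n)\Big],\qquad \varepsilon_n=\frac{32k\ln N+84\ln(2T/\delta)+1}{n}.$$

**Implications.** With $k=1$ the bound is exponential, as it is for self-training. Storing $k$ members divides the exponent by $k$. For $k\ge\rho T$ the exponential factor is a constant.

### 4.3 A Matching Memory Lower Bound

Let $\mathcal H_N$ consist of the coordinate functions $x\mapsto x_j$ on $[-1,1]^N$, with the $\ell_\infty$ metric.

**Theorem 4.6 (Lower bound).** There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $\rho,\alpha\in(0,1)$, and suppose
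$$\log_2N\le s\le N^{1/500},\qquad \rho T\le N^{1/500}.$$
Put $\epsilon=\frac1{20}\min\{1,\alpha\exp(c\rho T\ln N/s)\}$. Consider any $s$-bit learner for $\mathcal H_N$ with exact marginals.

(a) There is an instance satisfying Assumptions 4.1–4.3 with $\alpha_0=\alpha$ and $\alpha_*=0$ on which $\operatorname{err}_T(\hat y_T)\ge\epsilon$ with probability at least $0.99$.

(b) Suppose the learner is also given the labeled distribution $P_0$. There is an instance with $\alpha_0=\alpha_*=\alpha$ on which $\operatorname{err}_T(\hat y_T)\ge\epsilon-\alpha$ with probability at least $0.99$.

**Implications.** The state may contain checkpoints, averaged teachers, sketches or compressed examples. Only its length matters. If it has the size of a constant number of models, the amplification is $e^{\Omega(\rho T)}$, and additional unlabeled data cannot prevent this.

**Remark (Relation to earlier lower bounds).** The exponential example of Kumar et al. (2020) concerns one algorithm. The memory bound of Chen et al. (2022) concerns supervised learners that must remain accurate on all past tasks. In Theorem 4.6 no past domain is tested, and a correct final classifier takes only $\lceil\log_2N\rceil$ bits to describe.

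Let $\mathcal E$ be the minimax expected value of $\operatorname{err}_T$ over $s$-bit learners with exact marginals, for $\alpha_0=\alpha$ and $\alpha_*=0$, and for the worst class of size $N$.

**Corollary 4.7 (Optimal exponent).** In the range of Theorem 4.6,
$$\tfrac1{21}\min\big\{1,\alpha e^{c\rho T\ln N/s}\big\}\ \le\ \mathcal E\ \le\ 12\min\big\{1,\alpha e^{64\rho T\log_2N/s}\big\}.$$

**Remark (Trade-off between memory and error).** Take $\alpha$ small and $\rho T$ large within this range. Amplification by a large constant factor then needs $\Theta(\rho T\log N)$ bits. Even amplification polynomial in $\rho T$ needs $\Theta(\rho T\log N/\log(\rho T))$ bits.

### 4.4 Intuitions and Proof Sketch

**Upper bound.** Projection onto a convex set does not increase the distance to any point of that set. Lemma 4.4 is a $k$-term version of this fact for the convex hull of the large-margin classifiers. The extra term $\|F_{\mathbf h}-G\|_n^2$ absorbs the sampling noise.

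**Lower bound.** We represent labelings by points of $\mathbb R^m$, with $m$ a large multiple of $s$. The learner sees a sequence of Gaussian lists of such points, each containing the truth. Each list is wider than the previous one by a factor $1+\Theta(\log N/m)$. Its center is moved so that the truth remains a typical entry. Beating the width of the last list requires identifying the truth in it.

The learner can gain information about the truth at every step, so we must show that this information does not accumulate. Two features of the construction prevent it.

1. **Decoys.** Consecutive lists share far too many entries to enumerate. A decoupling argument replaces the learner's preferences among the shared entries by a fixed function of their positions.
2. **Rotations.** The data reveal only distances, so each list can be written in a fresh random frame. A Brascamp–Lieb inequality shows that a randomly moved set is very unlikely to align with a given set. The probability is small enough for a union bound over all $2^s$ states.

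## 5 Conclusion and Limitations

For the worst class of size $N$, the optimal exponent of error growth with $s$ bits of memory is $\Theta(\rho T\log N/s)$, and an anchored ensemble attains it.

The lower bound uses stumps in high dimension and requires $s,\rho T\le N^{1/500}$. We have not optimized the constants. The upper bound applies to Euclidean halfspaces, but we do not prove that it is tight for that class, where memory polynomial in the dimension might do better. PANEL is efficient only relative to an optimization oracle for $\mathcal H$. We report no experiments.

## A Related Work

### A.1 Gradual Domain Adaptation

Kumar et al. (2020) prove exponential upper and lower bounds for self-training in the margin model. H. Wang et al. (2022) and He et al. (2024) give additive bounds that contain the path length, which is $\rho T$ in our units. Those bounds are consistent with Theorem 4.6, whose content lies in the regime $\rho T\gg1$. Saberi et al. (2024) control error propagation through a compatibility function between the classifiers and a restricted family of distributions. None of these works gives a lower bound in terms of memory.

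### A.2 Anchoring and Aggregation

Xu and Li (2026) apply a quadratic anchor to an aggregated model instead of to the individual learners, in parameter space and for supervised federated tasks. Our objective (1) has the form of Q-aggregation (Dai et al., 2012), with the previous vote in place of labels. The $1/k$ loss is familiar from sparse approximation in convex hulls (Barron, 1993) and from core-sets for enclosing balls (Bădoiu and Clarkson, 2003). Absorbing noise in a negative quadratic term is the offset method (Liang et al., 2015).

### A.3 Tools for the Lower Bound

Random subspaces and harmonic analysis on the sphere underlie the communication bound of Klartag and Regev (2011). Lemma C.3 is a case of the inequalities of Barthe et al. (2011), and we include its heat-flow proof, which follows Carlen et al. (2004). Lemma C.4 is a finite de Finetti statement (Diaconis and Freedman, 1980) with a prescribed marginal, proved by the conditioning argument of Raghavendra and Tan (2012). The features in Lemma C.5 are a variant of those of Raginsky and Lazebnik (2009).

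## B Detailed Notation

| Symbol | Meaning |
|---|---|
| $N,\ s,\ k$ | class size, memory in bits, ensemble size |
| $T,\ \rho,\ D$ | number of shifts, size of a shift, $\lceil1/\rho\rceil$ |
| $\gamma,\ \varphi$ | standard Gaussian law on $\mathbb R^m$ and its density |
| $L,\ Q$ | list length and number of phases |
| $V_i,\ J_i,\ M_i$ | list, index of the truth, and learner's state in phase $i$ |
| $(z)_r$ | $z(z-1)\cdots(z-r+1)$ |
| $\mathrm H,\ \mathrm I$ | entropy and mutual information, in nats |

## C Lemmas

**Lemma C.1 (Gaussian facts).** Let $m\ge3$.

(a) For $\zeta\in(0,1)$, $\Pr(|\chi_m^2-m|\ge\zeta m)\le2e^{-m\zeta^2/8}$.

(b) For $r\le m$, all singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt m$, except with probability at most $2e^{-t^2/2}$.

(c) For $|\zeta|\le1/2$, the $\chi_m^2$ density at $m(1+\zeta)$ is at least $e^{-m\zeta^2/2}/(6\sqrt m)$.

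(d) A coordinate of a uniform point of $S^{m-1}$ has density at most $\sqrt m$.

*Proof.* Part (a) is in Wainwright (2019, Chapter 2), and (b) is in Davidson and Szarek (2001). For (c), Stirling's formula shows that the density at $m$ is at least $1/(4\sqrt m)$. The ratio of the densities at $m(1+\zeta)$ and $m$ is $(1+\zeta)^{-1}e^{(m/2)(\ln(1+\zeta)-\zeta)}\ge\frac23e^{-m\zeta^2/2}$. In (d), the density is proportional to $(1-x^2)^{(m-3)/2}$, and its value at zero is at most $\sqrt{m/(2\pi)}$. ∎

**Lemma C.2 (Deviations).** For $n$ i.i.d. samples, each of the following holds with probability at least $1-\delta$.

(a) If $|Z|\le16$, then $\mathbb EZ\le\hat{\mathbb E}Z+\frac1{32}\hat{\mathbb E}Z^2+32\ln(1/\delta)/n$.

(b) If $0\le U\le B$, then $\hat{\mathbb E}U\le2\mathbb EU+B\ln(1/\delta)/n$.

*Proof.* For (a), use $e^{-x-x^2}\le1-x$ on $[-\frac12,\frac12]$ with $x=Z/32$. This gives $\mathbb Ee^{\mathbb Ex-x-x^2}\le1$. For (b), use $e^x\le1+2x$ on $[0,1]$ with $x=U/B$. This gives $\mathbb Ee^{x-2\mathbb Ex}\le1$. In both cases, multiply over the samples and apply Markov's inequality. ∎

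**Lemma C.3 (Brascamp–Lieb for rotations).** Let $\nu_1,\dots,\nu_r$ be unit vectors with $\sum_j\nu_j\nu_j^\top\preceq2I$. Let $g_j:S^{m-1}\to[0,1]$ be measurable, and let $R$ be Haar distributed on $SO(m)$. Then
$$\mathbb E\prod_jg_j(R\nu_j)^{1/4}\le\prod_j\big(\mathbb Eg_j(R\nu_j)\big)^{1/4}.$$

*Proof.* Add a small positive constant to each $g_j$, to be sent to zero at the end. Let $G_j(t,\cdot)$ be the heat flow of $R\mapsto g_j(R\nu_j)$ for the bi-invariant Frobenius metric. It remains a function of $R\nu_j$. Identify tangent spaces with skew-symmetric matrices by left translation. Then $Y_j=\nabla\ln G_j$ lies in $E_j=\{w\nu_j^\top-\nu_jw^\top:w\in\mathbb R^m\}$.

The projection of a skew matrix $X$ onto $E_j$ has squared norm $2\|X\nu_j\|^2$. These squared norms sum to at most $4\|X\|_F^2$. By duality, $\|\sum_jY_j\|_F^2\le4\sum_j\|Y_j\|_F^2$. With $\Pi=\prod_jG_j^{1/4}$, integration by parts gives
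$$\frac{d}{dt}\int\Pi=\int\Pi\Big(\frac14\sum_j\|Y_j\|_F^2-\frac1{16}\Big\|\sum_jY_j\Big\|_F^2\Big)\ge0.$$
The limits $t\to0$ and $t\to\infty$ give the two sides of the claim. ∎

For measurable $f:\mathbb R^m\to[0,1]$, let $\gamma_f$ be the law of $(v,e)$ with $v\sim\gamma$ and $e\mid v\sim\operatorname{Bernoulli}(f(v))$.

**Lemma C.4 (Decoupling).** Let $(v_j,e_j)_{j\le L}$ be exchangeable, with the $v_j$ i.i.d. from $\gamma$ and $e_j\in\{0,1\}$. Let $n_1\le L/16$. There is a random function $f$ such that the law of the first $n_1$ pairs is within total variation $2(n_1^3/L)^{1/4}$ of the mixture $\mathbb E_f\,\gamma_f^{\otimes n_1}$.

*Proof.* Let $\Theta_j$ denote the first $j$ pairs, and put
$$c_j=\mathrm I(v_{j+1};\Theta_j),\qquad \eta_j=\mathrm H(e_{j+1}\mid v_{j+1},\Theta_j).$$
Independence of the vectors and exchangeability give
$$(L-j)c_j\le\mathrm I(v_{j+1},\dots,v_L;\Theta_j)\le\mathrm H(e_1,\dots,e_j)\le j.$$
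Hence $c_j\le2j/L$ for $j\le L/2$. Exchangeability also makes $\eta_j\in[0,1]$ nonincreasing.

Put $q=\lceil\sqrt{L/n_1}\rceil$, so that $qn_1\le2\sqrt{Ln_1}\le L/2$. Some $i\in\{0,n_1,\dots,(q-1)n_1\}$ has $\eta_i-\eta_{i+n_1}\le1/q$. Define
$$f(v)=\Pr(e_{i+1}=1\mid v_{i+1}=v,\Theta_i).$$
By the chain rule and exchangeability, the expected relative entropy of pairs $i+1,\dots,i+n_1$ given $\Theta_i$, with respect to $\gamma_f^{\otimes n_1}$, equals
$$\sum_{j=i}^{i+n_1-1}(c_j+\eta_i-\eta_j)\le n_1\Big(\frac{2qn_1}L+\frac1q\Big)\le5\sqrt{n_1^3/L}.$$
Apply Pinsker's inequality and average over $\Theta_i$. These pairs have the same law as the first $n_1$. ∎

Let $\xi\sim\mathcal N(0,I_m/m)$, and let $\theta$ be independent and uniform on $[0,2\pi)$. For $z\in\mathbb R^m$, define the random sign
$$S_z=\operatorname{sign}\cos(\langle z,\xi\rangle+\theta).$$

**Lemma C.5 (Features that reveal only distances).** The joint law of finitely many $S_{z_j}$ depends only on the pairwise distances between the $z_j$. With $\Delta=\|z-z'\|/\sqrt m$,
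$$\tfrac18\min\{\Delta,1\}\le\Pr(S_z\ne S_{z'})\le\Delta/3.$$

*Proof.* Modulo $2\pi$, the angle $\theta+\langle z_1,\xi\rangle$ is uniform and independent of $\xi$. The vector $(\langle z_j-z_1,\xi\rangle)_j$ is Gaussian, with covariance determined by the distances. This proves the first claim.

For a standard normal $g$, the disagreement probability is $\frac1\pi\mathbb E\operatorname{dist}(\Delta g,2\pi\mathbb Z)$. This is at most $\Delta\,\mathbb E|g|/\pi\le\Delta/3$. For $\Delta\le1$ it is at least $\frac\Delta\pi\mathbb E[|g|\mathbf 1\{|g|\le\pi\}]\ge\Delta/4$. For $\Delta\ge1$, the inequality $\operatorname{dist}(x,2\pi\mathbb Z)\ge1-\cos x$ gives the lower bound $(1-e^{-1/2})/\pi\ge1/8$. ∎

## D Corollary of the Assumptions

**Corollary D.1 (Linear classifiers).** Consider scores $\langle w,x\rangle+w_0$ with $\|w\|_2\le R$, on the radius-$B$ ball of $\mathbb R^d$. Suppose points move by at most $\rho_0<1/R$ per step, and put $\eta=(1-\rho_0R)/3$. Under the ramp loss $\min\{1,(1-Yh(X))_+\}$, suppose the source model has loss at most $\alpha_0$ and every domain has a model with loss at most $\alpha_*$. Then Theorem 4.5 applies with
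$$\ln N=O\big(d\ln((2+BR)/\eta)\big),\qquad\rho\le3\rho_0R,$$
and with $\alpha_0/\eta$ and $\alpha_*/\eta$ in place of $\alpha_0$ and $\alpha_*$.

*Proof.* Clipping $|w_0|$ to $BR+1$ does not change the ramp loss. Take an $\eta$-net of the clipped class in the supremum norm. If $h$ has ramp loss at most $\alpha$, its net point $h'$ satisfies
$$\Pr(Yh'<1-2\eta)\le\Pr(Yh<1-\eta)\le\alpha/\eta.$$
Divide the scores by $1-2\eta$ and use the metric $R\|\cdot\|_2/(1-2\eta)$. The shift becomes $\rho=(1-3\eta)/(1-2\eta)$, which is less than $1$ and at most $3\rho_0R$. ∎

## E Complete Proofs

### E.1 Proof of Lemma 4.4

Write $F=F_{\mathbf h}$ and $\hat b(h)=\hat{\mathbb E}\mathbf 1\{|h|<1\}$. Replacing $h_j$ by $h$ changes $\Gamma$ by
$$\frac2k\langle F-G,\bar h-\bar h_j\rangle_n+\frac{\|\bar h-\bar h_j\|_n^2+2\|\bar h-G\|_n^2-2\|\bar h_j-G\|_n^2}{k^2}+\frac{12}k\big(\hat b(h)-\hat b(h_j)\big).$$
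At termination this is at least $-1/(kn)$. Since $\|\bar h-\bar h_j\|_n^2\le2\|\bar h-G\|_n^2+2\|\bar h_j-G\|_n^2$, the middle term is at most $4\|\bar h-G\|_n^2/k^2$. Summing over $j$ gives
$$-\frac1n\le2\langle F-G,\bar h-F\rangle_n+\frac4k\|\bar h-G\|_n^2+12\big(\hat b(h)-\hat{\mathbb E}b_{\mathbf h}\big).$$
To finish, substitute $2\langle F-G,\bar h-F\rangle_n=\|\bar h-G\|_n^2-\|F-G\|_n^2-\|F-\bar h\|_n^2$. ∎

### E.2 Proof of Theorem 4.5

Let $t_i=i(D-1)$. Let $F_i$ and $b_i$ be the functions of the tuple held after time $t_i$. Define
$$\Phi_i=\mathbb E_{P_{t_i}}\big[(F_i-Y)^2+8b_i\big].$$
Then $\Phi_0\le12\alpha_0$.

**Shifts.** For $t_i\le t\le t_{i+1}$, we have $d(X_t,X_{t_i})\le(D-1)\rho<1$. A member with $|h_j(X_{t_i})|\ge1$ therefore keeps its sign, so $|F_i(X_t)-F_i(X_{t_i})|\le2b_i(X_{t_i})$. The squared loss is $4$-Lipschitz on $[-1,1]$. Hence
$$\operatorname{err}_t(\operatorname{sign}F_i)\le\mathbb E_{P_t}(F_i-Y)^2\le\Phi_i.\tag{2}$$

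**Updates.** At time $t_{i+1}$, condition on $G=F_i$. For the analysis, attach to the sample points their hidden labels. Let $h^*$ have margin error at most $\alpha_*$ on this domain. Define
$$Z_{\mathbf h}=(F_{\mathbf h}-Y)^2-(G-Y)^2+8b_{\mathbf h},\qquad U=\frac4k(G-Y)^2+36\cdot\mathbf 1\{Yh^*<1\}.$$
Then $|Z_{\mathbf h}|\le12$, $Z_{\mathbf h}^2\le32(F_{\mathbf h}-G)^2+128b_{\mathbf h}$, and $0\le U\le52$.

Apply Lemma 4.4 with $h=h^*$. Replacing $\bar h^*$ by $Y$ changes a squared loss by at most $4\cdot\mathbf 1\{Yh^*<1\}$. Also, $|h^*|<1$ implies $Yh^*<1$. Since $4+4(1+4/k)+12\le36$, the chosen tuple satisfies
$$\hat{\mathbb E}Z_{\mathbf h}+\tfrac1{32}\hat{\mathbb E}Z_{\mathbf h}^2\le\hat{\mathbb E}\big[(F_{\mathbf h}-Y)^2-(G-Y)^2+(F_{\mathbf h}-G)^2+12b_{\mathbf h}\big]\le\hat{\mathbb E}U+\frac1n.$$

Apply Lemma C.2(a) with a union bound over the $N^k$ tuples, and apply Lemma C.2(b) to $U$. With probability at least $1-\delta/T$, this gives $\mathbb EZ_{\mathbf h}\le2\mathbb EU+\varepsilon_n$. Together with (2),
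$$\Phi_{i+1}\le(1+8/k)\Phi_i+72\alpha_*+\varepsilon_n.$$
Since $D-1\ge1/(2\rho)$, there are at most $2\rho t$ updates by time $t$. Take a union bound over updates, unroll the recursion, and apply (2). ∎

### E.3 Proof of Theorem 4.6

#### Step 1: Parameters

Set
$$L=\lfloor N/2\rfloor,\quad W=L^{1/200},\quad K=W^{25},\quad p=W^{27}/L,\quad Q=\lfloor T/(2D)\rfloor,$$
$$r=\lceil s/\ln W\rceil+1,\quad m=\lceil1600\,r\ln L\rceil,\quad\tau^2=\frac{\ln W}m,\quad a=\sqrt{1-\tau^2}.$$
We take $N_0$ large throughout. Then $s,Q\le\sqrt W$ and $m=\Theta(s)$, so
$$r\le W,\qquad6\sqrt m\le W,\qquad2^{s/r}\le W,\qquad\tau^2=\Theta(\ln N/s),\qquad\tau^2\le10^{-5}.$$

Call an $r$-tuple in $\mathbb R^m$ **regular** if the matrix with these columns has all squared singular values in $[3m/4,5m/4]$. The normalized vectors of a regular tuple satisfy the hypothesis of Lemma C.3.

Call a list of $L$ vectors regular if every $r$ of its entries are. By Lemma C.1(b) with $t=\sqrt m/20$, a list drawn from $\gamma^{\otimes L}$ fails to be regular with probability at most $2L^re^{-m/800}\le2/L^2$. Distinct entries of a regular list have squared distance in $[3m/2,5m/2]$.

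#### Step 2: A stationary process of lists

A random map $A$ has the form $Ax=aRx+\tau u$, with $R$ Haar on $SO(m)$ and $u\sim\gamma$ independent. Call $x$ **good** for $A$ if
$$\|u\|^2\ge m/2,\qquad\big|\|x\|^2-m\big|\le\sqrt{8m\ln W},\qquad a^{-m}\varphi(x)\le W^3\varphi(Ax).\tag{3}$$

For $x\sim\gamma$ independent of $A$,
$$\Pr(x\text{ is not good})\le4/W.\tag{4}$$
Indeed, the first two conditions fail with total probability at most $3/W$, by Lemma C.1(a). For the third, $Ax-Rx$ and $Ax+Rx$ are independent Gaussians with coordinate variances $2(1-a)$ and $2(1+a)$. So $(\|Ax\|^2-\|x\|^2)/2$ has the law of $\tau\langle g,g'\rangle$, for independent $g,g'\sim\gamma$. Hence
$$\mathbb E\,\frac{a^{-m}\varphi(x)}{\varphi(Ax)}=(1-\tau^2)^{-m}\le W^2,$$
and Markov's inequality gives (4).

Let $\mu_A$ be the image under $A$ of the restriction of $\gamma$ to good points. By (3), $\mu_A\le W^3\gamma$. Since $pW^3<1$, the measure $\gamma-p\mu_A$ is nonnegative. Let $\lambda_A$ be its normalization.

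The **null transition** turns a list $V=(v_1,\dots,v_L)$ into a list $V'$ as follows.

1. Draw $A$, and select each index independently with probability $p$.
2. An index $j$ *survives* if it is selected and $v_j$ is good. Replace its entry by $Av_j$.
3. Replace every other entry by an independent draw from $\lambda_A$.
4. Move entry $j$ to position $\pi(j)$, for a uniformly random permutation $\pi$.

Conditionally on any $A$, an entry with law $\gamma$ is replaced by an entry with law $p\mu_A+(\gamma-p\mu_A)=\gamma$.

The **planted transition** with index $J$ is the same, except that $v_J$ is always replaced by $Av_J$. The new index is $\pi(J)$.

Draw $V_0\sim\gamma^{\otimes L}$ and an independent uniform index $J_0$. Apply $Q$ planted transitions with fresh randomness. This gives maps $A_0,\dots,A_{Q-1}$ and pairs $(V_i,J_i)$. Write $V_i=(v_{i,j})_j$.

By induction, $V_i\sim\gamma^{\otimes L}$ independently of $J_i$. Given $A_i$ and the planted entry, the other new entries are i.i.d. from $\gamma$. The new planted entry $aRv+\tau u$ also has law $\gamma$.

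#### Step 3: From lists to domains

Define $\Psi_0(v)=\alpha v$ and $\Psi_{i+1}=\Psi_i\circ A_i^{-1}$. The map $\Psi_i$ multiplies distances by $\sigma_i=\alpha a^{-i}$. Put $z_{i,j}=\Psi_i(v_{i,j})$. The point $z^*=z_{i,J_i}$ does not depend on $i$.

For each realization of the lists and maps, we define domains on the probability space of $(\xi,\theta)$ from Lemma C.5. Split the coordinates into two banks of size $L$, and set any leftover coordinate to zero. At time $t=2Di+l$, for $0\le i<Q$ and $0\le l\le2D$:

- bank $i\bmod2$ of $X_t$ holds $\min\{1,2-l/D\}\cdot(S_{z_{i,j}})_{j\le L}$;
- the other bank holds $\min\{1,l/D\}\cdot(S_{z_{i+1,j}})_{j\le L}$.

From time $2DQ$ on, bank $Q\bmod2$ holds $(S_{z_{Q,j}})_j$ and the other bank is zero. These definitions agree at the ends of phases.

Let $Y=S_{z^*}$ in part (a) and $Y=S_0$ in part (b). Let $h_0$ be the first coordinate of bank $0$.

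Each step moves $X_t$ by at most $1/D\le\rho$ in $\ell_\infty$, so Assumption 4.2 holds. At every time, some coordinate equals $S_{z^*}$. If $V_0$ is regular, Lemma C.5 shows that any two of $S_0,S_{z_{0,1}},S_{z^*}$ disagree with probability at most $\alpha$. Assumption 4.3 then holds with the parameters stated in each part.

Fix the learner's seed. For $i\ge1$, let $M_i$ be the state carried into time $2Di$, and let $M_0$ be constant. The distances among the points used in phase $i$ are $\sigma_{i+1}$ times the distances among the entries of $A_iV_i$ and $V_{i+1}$. In part (b), the labeled distribution $P_0$ is determined by $V_0$. By Lemma C.5,
$$M_{i+1}\text{ is a function of }(M_i,V_i,A_i,V_{i+1}),\qquad\hat y_T\text{ is a function of }(M_Q,V_Q).\tag{5}$$

#### Step 4: A randomly moved tuple rarely lies in a small set

**Lemma E.1.** Let $f:\mathbb R^m\to[0,1]$ vanish outside the shell in the second condition of (3), and let $\int f\,d\gamma\le\beta$. For every regular tuple $y=(y_1,\dots,y_r)$,
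$$\mathbb E_A\Big[\mathbf 1\{\|u\|^2\ge m/2,\ A^{-1}y\text{ regular}\}\prod_{j\le r}f(A^{-1}y_j)\Big]\le(W^5\beta)^{r/4}.$$

*Proof.* Let $\psi(\varrho)$ be the mean of $f$ on the sphere of squared radius $\varrho$. By Lemma C.1(c), the $\chi^2_m$ density on the shell is at least $W^{-4}/(6\sqrt m)\ge W^{-5}$. Therefore
$$\int\psi(\varrho)\,d\varrho\le W^5\beta.\tag{6}$$

Write $A^{-1}y_j=R^\top w_j$, where $w_j=(y_j-\tau u)/a$. Regularity of this tuple depends only on $u$. Fix $u$ for which it is regular. Since $f\le f^{1/4}$, Lemma C.3 gives
$$\mathbb E_R\prod_jf(R^\top w_j)\le\prod_j\psi(\|w_j\|^2)^{1/4}.$$

Now drop the regularity indicator and condition only on $\|u\|$, with $\|u\|^2\ge m/2$. Write $u=\|u\|\tilde R^\top\mathbf e_1$ with $\tilde R$ Haar. Then
$$a^2\|w_j\|^2=\|y_j\|^2+\tau^2\|u\|^2-2\tau\|u\|\langle\tilde Ry_j,\mathbf e_1\rangle.$$
This is a function of $\tilde Ry_j/\|y_j\|$. Since $y$ is regular, Lemma C.3 applies again:
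$$\mathbb E_{\tilde R}\prod_j\psi(\|w_j\|^2)^{1/4}\le\prod_j\big(\mathbb E_{\tilde R}\,\psi(\|w_j\|^2)\big)^{1/4}.$$
By Lemma C.1(d), the conditional density of $\|w_j\|^2$ is at most
$$\frac{\sqrt m}{2\tau\|u\|\|y_j\|}\le\frac1{\tau\sqrt m}\le1.$$
By (6), each expectation on the right is at most $W^5\beta$. ∎

#### Step 5: A short message cannot carry a sparse set across a transition

**Lemma E.2.** Let $V\sim\gamma^{\otimes L}$. Let marks $e_1,\dots,e_L\in\{0,1\}$ be jointly distributed with $V$ in any way such that $\mathbb E\sum_je_j\le L/K$. Obtain $V'$ by a null transition with independent randomness. For each $M\in\{0,1\}^s$, let $B_M$ be a measurable map from lists to sets of at most $L/K$ indices. Put
$$Z_M=\#\{j:e_j=1,\ j\text{ survives},\ \pi(j)\in B_M(V')\}.$$
Then $\mathbb E\max_MZ_M\le3W$.

*Proof.* **Reduction to independent marks.** The transition treats indices symmetrically and ends with a uniform permutation. We may therefore shuffle the pairs $(v_j,e_j)$ first and assume that they are exchangeable.

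Unselected pairs are discarded. Given that exactly $l$ indices are selected, the expectation of $\max_MZ_M$ is thus the expectation of a fixed $[0,l]$-valued function of the first $l$ pairs.

Put $n_1=\lceil2pL\rceil\le3W^{27}$. More than $n_1$ indices are selected with probability at most $e^{-pL/3}$. The total variation bound in Lemma C.4 is at most $W^{-29}$. So we may replace the pairs by $L$ i.i.d. draws from $\gamma_f$, for a random $f$, at an additive cost of at most
$$n_1W^{-29}+Le^{-pL/3}\le1.$$
The quantity $\beta_f=\int f\,d\gamma$ satisfies
$$\mathbb E\beta_f\le1/K+W^{-29}\le2W^{-25}.\tag{7}$$

**A factorial moment.** Fix $f$ and $M$. Let $\mathcal R$ be the event that $V$ and $V'$ are both regular. Both lists have law $\gamma^{\otimes L}$, so $\Pr(\mathcal R^c)\le4/L^2$.

For an $r$-tuple $y$, append $L-r$ independent Gaussian vectors and shuffle. Let $q(y)$ be the probability that all $r$ positions of $y$ belong to $B_M$ of the resulting list. If $y$ is itself Gaussian, these positions are uniform distinct indices, independent of the list. Hence
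$$\int q\,d\gamma^{\otimes r}\le K^{-r}.\tag{8}$$

Expand $(Z_M)_r$ as a sum over ordered tuples of distinct indices. Given $A$ and everything at those indices, the other new entries are i.i.d. from $\gamma$. Therefore
$$\mathbb E[(Z_M)_r\mathbf 1_{\mathcal R}]\le(pL)^r\,\mathbb E_A\int q(Ax)\,\mathbf 1\{x,Ax\text{ regular}\}\prod_{j\le r}\big[f(x_j)\mathbf 1\{x_j\text{ good}\}\varphi(x_j)\big]\,dx.$$
Substitute $y_j=Ax_j$. For good $x_j$, condition (3) gives $\varphi(x_j)\,dx_j\le W^3\varphi(y_j)\,dy_j$. Apply Lemma E.1 to the restriction of $f$ to the shell, and then apply (8). This yields
$$\mathbb E[(Z_M)_r\mathbf 1_{\mathcal R}]\le\big(pL\,W^3K^{-1}(W^5\beta_f)^{1/4}\big)^r=\big(W^5(W^5\beta_f)^{1/4}\big)^r.$$

**Maximizing over messages.** For integers $z\ge0$, we have $(z-r)_+^r\le(z)_r$. For fixed $f$, it follows that
$$\mathbb E\max_MZ_M\le r+\frac4L+\Big(\sum_M\mathbb E[(Z_M)_r\mathbf 1_{\mathcal R}]\Big)^{1/r}\le r+\frac4L+W^6(W^5\beta_f)^{1/4},$$
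where we used $2^{s/r}\le W$. By Jensen's inequality and (7), the last term has mean at most $2^{1/4}W$. Adding the cost of the reduction gives $r+4/L+2^{1/4}W+1\le3W$. ∎

#### Step 6: The truth stays hidden

Return to the planted process. Define the posterior and its heavy set by
$$\omega_i(j)=\Pr(J_i=j\mid M_i,V_i),\qquad B^i(M_i,V_i)=\{j:\omega_i(j)>K/L\}.$$
Choose versions such that $B^i$ always has at most $L/K$ elements. Put $\kappa_i=\Pr(J_i\in B^i)$, so that $\kappa_0=0$. By (4),
$$\kappa_{i+1}\le\kappa_i+\frac4W+\Pr\big(J_i\notin B^i,\ v_{i,J_i}\text{ good},\ J_{i+1}\in B^{i+1}\big).$$

When $v_{i,j}$ is good, the planted transition with index $j$ is the null transition conditioned on selecting $j$. So the last probability equals
$$\frac1p\,\mathbb E\sum_{j\notin B^i}\omega_i(j)\,\mathbf 1\{j\text{ survives},\ \pi(j)\in B^{i+1}(M',V')\}.\tag{9}$$
Here $(M_i,V_i)$ has its true law, $V'$ comes from a null transition, and $M'$ is computed by the function in (5).

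Given $(M_i,V_i)$, and independently of the transition, mark each $j\notin B^i$ with probability $L\omega_i(j)/K\le1$. The expected number of marks is at most $L/K$. Apply Lemma E.2 with $B_M=B^{i+1}(M,\cdot)$. Expression (9) equals
$$\frac K{pL}\,\mathbb EZ_{M'}\le W^{-2}\,\mathbb E\max_MZ_M\le\frac3W.$$
Hence $\kappa_Q\le7Q/W$. Every guess $\hat J$ that is a function of $(M_Q,V_Q)$ therefore satisfies
$$\Pr(\hat J=J_Q)\le7Q/W+K/L.\tag{10}$$

#### Step 7: Conclusion

Let $\hat J$ minimize $\Pr_{\xi,\theta}(\hat y_T(X_T)\ne S_{z_{Q,j}})$ over $j$, with ties broken by index. By (5) and Lemma C.5, this is a function of $(M_Q,V_Q)$.

If $V_Q$ is regular, any two of the signs $S_{z_{Q,j}}$ disagree with probability at least $\frac18\min\{\sigma_Q,1\}$. If also $\hat J\ne J_Q$, the triangle inequality gives
$$\Pr_{\xi,\theta}\big(\hat y_T(X_T)\ne S_{z^*}\big)\ge\tfrac1{16}\min\{\sigma_Q,1\}.\tag{11}$$
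Since $Q\ge\rho T/4-1$ and $\tau^2=\Theta(\ln N/s)$,
$$\sigma_Q\ge\alpha e^{\tau^2Q/2}\ge0.9\,\alpha\exp(c\rho T\ln N/s)$$
for an absolute constant $c>0$. The right side of (11) is therefore at least $\epsilon$.

By (10), with probability at least $1-7/\sqrt W-K/L-4/L^2\ge0.99$, both $V_0$ and $V_Q$ are regular and $\hat J\ne J_Q$. On this event the instance is valid. Its error is at least $\epsilon$ in part (a). In part (b) it is at least $\epsilon-\alpha$, because $\Pr(S_0\ne S_{z^*})\le\alpha$.

This holds for every seed, and the law of the instance does not depend on the seed. Averaging gives one valid instance on which the bound holds with probability at least $0.99$ over the seed. ∎

### E.4 Proof of Corollary 4.7

The lower bound follows from Theorem 4.6(a), since $0.99/20\ge1/21$. For the upper bound, run PANEL with
$$k=\big\lfloor s/\lceil\log_2N\rceil\big\rfloor\ge\frac{s}{4\log_2N},$$
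drawing samples from the exact marginals. In Theorem 4.5, let $n\to\infty$ and then $\delta\to0$. ∎
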